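# Prescribed Convergence Patterns of Batch Split-Complex Backpropagation at Small Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the convergence of batch split-complex backpropagation depends on a constant learning rate $\eta$ when the training set and the initial weights are fixed. For a tanh network with one hidden neuron, there need not be a threshold below which the outcome is settled. Let $\varphi(t)$ be a polynomial function of a bounded solution of a polynomial differential equation. We construct a training problem whose convergence is decided by the sign of $\varphi$ at a time affine in $\log(1/\eta)$, provided that $|\varphi|\ge\eta^{1/3}$ there and that $\eta$ avoids a set of density zero at $0$. Hence, outside such a set, convergence and nonconvergence can occur in any prescribed order along a geometric sequence of intervals of small learning rates. For rational data, whether the algorithm converges for a density-one set of small learning rates is undecidable, even with an oracle for the halting problem. The training sets are specially constructed, their targets are not confined to the range of tanh, the initial weights are real, and arithmetic is exact.

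## 1. Introduction

Complex-valued neural networks are a standard tool for signals that carry an amplitude and a phase. They are often trained by split-complex backpropagation, which applies a real sigmoid separately to real and imaginary parts [1]. The batch version of this algorithm (BSCBP) is gradient descent on the square error with a constant learning rate $\eta$.

Zhang, Zhang and Wu [2] proved that BSCBP decreases the error and drives its gradient to zero if the output weights stay bounded and $\eta$ is below a constant computed from their bound. Their aim was to guide the choice of $\eta$. However, the bound belongs to the run, and the run depends on $\eta$. A basic question therefore remains. For given data and initial weights, does the outcome of training settle once $\eta$ is small enough, and can one tell what it is?

Positive results need extra hypotheses or a different algorithm. Bounded sequences with sufficient descent converge for analytic errors [3]. Small steps suffice for o-minimal objectives whose gradient flows are bounded [4]. Boundedness can be dropped from gradient estimates if the learning rate varies during training [5].

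On the negative side, experiments show chaotic or fractal behavior at large learning rates [6, 7], and training can emulate computation in networks designed for that purpose [8, 9]. Training also tends to reach the *edge of stability*, where the largest Hessian eigenvalue is about $2/\eta$ [10–12]. These works do not determine which sets of small learning rates can be the convergent ones for a single problem.

The purpose of this paper is to show that these sets can be extremely irregular, even with one hidden neuron. Our training sets make BSCBP measure its own learning rate, integrate a prescribed differential equation up to a time of order $\log(1/\eta)$, and converge or oscillate according to the result. Neither the data nor the initial weights depend on $\eta$.

Several known ideas enter the proof:

- self-stabilization at the edge of stability [11] and delayed period doubling [13];
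- the observation that the direction of oscillation performs gradient *ascent* [14];
- doubling the variables to realize an arbitrary vector field, as in the cotangent lift (see [15]);
- encoding Diophantine problems by elementary functions [16, 17], and moving polynomial flows to a sphere [18].

Section 2 describes the network and the algorithm, and Section 3 states the theorems. Section 4 gives an example and outlines the mechanism. The proofs occupy Section 5, and Section 6 concludes.

## 2. Network Structure and Learning Method

We use the $L$–$M$–$1$ network of [2], without thresholds and with both activation functions equal to $\tanh$. Put $f_C(U)=\tanh(\operatorname{Re}U)+i\tanh(\operatorname{Im}U)$. For a training set $\{z^q,d^q\}_{q=1}^Q\subset\mathbb C^L\times\mathbb C$ and weights $W=(w_1,\dots,w_M,v)$, the outputs and the error are

$$O^q=f_C\Big(\sum_{m=1}^M v_mf_C(w_m^Tz^q)\Big),\qquad E(W)=\frac12\sum_{q=1}^Q|O^q-d^q|^2. \tag{2.1}$$

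BSCBP is the iteration

$$W^{n+1}=W^n-\eta\nabla E(W^n),\qquad \nabla E=\frac{\partial E}{\partial W^R}+i\frac{\partial E}{\partial W^I}. \tag{2.2}$$

If the data and the weights are real, then $\partial E/\partial W^I=0$, so the weights stay real. A hidden neuron with $w_m=0$ and $v_m=0$ never changes. We take real data, real initial weights and $M=1$. Then (2.2) is gradient descent on

$$E(w,v)=\frac12\sum_{q=1}^Q\big(\tanh(v\tanh(w\cdot z^q))-d^q\big)^2,\qquad (w,v)\in\mathbb R^L\times\mathbb R. \tag{2.3}$$

The results therefore also hold for ordinary real backpropagation, and for every $M$ if the extra neurons start at zero.

## 3. Main Results

A *training problem* is a training set together with initial weights. Its *convergence set* $\mathcal C$ consists of the $\eta>0$ for which $\{W^n\}$ converges. We call $\mathcal N\subset(0,\infty)$ *negligible* if $\mathcal N\cap(0,h)$ has Lebesgue measure $O(h^3)$ as $h\to0$. Such a set has density zero at $0$.

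We use the following assumptions.

**(H1)** $P:\mathbb R^k\to\mathbb R^k$ and $F:\mathbb R^k\to\mathbb R$ are polynomial. The solution of $y'=P(y)$, $y(0)=y^0$, satisfies $\|y(t)\|\le C_0$ for all $t\ge0$. The integer $\Lambda\ge1$ satisfies $\|DP(y)\|\le\Lambda$ for $\|y\|\le C_0+1$.

**(H2)** $C_0$, $y^0$ and the coefficients of $P$ and $F$ are rational.

Write $\varphi(t)=F(y(t))$ and

$$t_\eta=\frac1\Lambda\log\frac{2\lambda}{\eta}, \tag{3.1}$$

where $\lambda>0$ is an absolute constant fixed in Section 5.

**Theorem 3.1.** *Suppose that (H1) holds. There are a real training problem with $L=2k+5$ and $M=1$, a constant $E_\infty$ and a negligible set $\mathcal N$ such that, for every $\eta\notin\mathcal N$:*

*(i) the sequence $\{W^n\}$ is bounded;*

*(ii) if $\varphi(t_\eta)\ge\eta^{1/3}$, then $W^n$ converges to a stationary point and $\lim E(W^n)\le E_\infty-1/100$;*

*(iii) if $\varphi(t_\eta)\le-\eta^{1/3}$, then $\liminf\|\nabla E(W^n)\|>0$, so $W^n$ does not converge, and $\limsup|E(W^n)-E_\infty|=O(\eta^2)$.*

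*If (H2) also holds, the training problem is rational and can be computed from $P,F,y^0,C_0,\Lambda$.*

**Theorem 3.2.** *For every $\iota\in(0,1/2)$ there is $\rho\in(0,1)$ with the following property. For every set $A\subset\mathbb N$ there are a real training problem with $L=13$ and $M=1$ and a negligible set $\mathcal N$ such that, for all large $j$ and all $\eta\in[\rho^{\,j+1-\iota},\rho^{\,j+\iota}]\setminus\mathcal N$,*

$$\eta\in\mathcal C\iff j\in A.$$

**Theorem 3.3.** *From any Turing machine one can compute a rational training problem with $M=1$ such that:*

*(i) if the machine halts on only finitely many inputs, the complement of $\mathcal C$ is negligible;*

*(ii) otherwise, the complement of $\mathcal C$ has positive upper density at $0$.*

*Hence it is $\Sigma^0_2$-hard to decide whether $\mathcal C$ has density one at $0$. In particular, no algorithm decides this, even with an oracle for the halting problem.*

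In Theorem 3.1 the weights are bounded in both outcomes, and the two final errors differ by an amount that does not vanish with $\eta$. In Theorem 3.2 the intervals fill all but a fraction $2\iota$ of the logarithmic scale. Theorem 3.3 rules out any computable necessary and sufficient condition for convergence on a density-one set of small learning rates.

## 4. Example

Take $P(y)=(y_2,-y_1)$, $y^0=(0,1)$, $F(y)=y_1$ and $\Lambda=1$. Theorem 3.1 gives a rational training problem for the $9$–$1$–$1$ network, with

$$\varphi(t_\eta)=\sin\log(2\lambda/\eta).$$

Apart from a set of rates of density zero, dividing $\eta$ by $e^\pi\approx23$ turns a convergent run into a nonconvergent one, and conversely.

A run has four stages.

1. The output weight $v$ grows until $\eta v^2>2$, and one hidden weight starts to oscillate.
2. The oscillation brings $\eta v^2$ back to about $2$ and holds it there. The weight $v$ now records $\eta$.
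3. Other hidden weights integrate $y'=P(y)$, while a timer decays like $e^{-\Lambda t}$.
4. When the timer reaches $\eta/(2\lambda)$, the sign of $F(y)$ is tested. A positive sign releases one weight into a deeper well, where $v$ decreases and training converges.

This is consistent with [2]. The proof there needs $\eta<1/c_8$, where $c_8\ge\sup_n|v^n|^2$, and the first stage violates this inequality.

We report no simulation. During the first stage the oscillating weight becomes exponentially small in $\eta^{-4}$, and the proof uses exact arithmetic at that scale.

## 5. Proofs

We establish five lemmas and then prove the theorems. Let $b_0=\log2$. The number $\lambda$ is a small absolute constant, determined in Lemma 5.3, such that $\lambda b_0^3$ is rational. For $v>0$ put

$$u=vw=(b,X)\in\mathbb R\times\mathbb R^{L-1},\qquad \varepsilon=\frac1{\lambda v^2}.$$

The function $v\tanh(t/v)$ is analytic in $(t,v^{-2})$ up to $v^{-2}=0$. Thus $E=\mathcal E(u,\varepsilon)$, where $\mathcal E$ is analytic on the region $|b-b_0|\le1$, $\|X\|\le3$, $0\le\varepsilon\le1$. All estimates are made in this region. We write $O_2(\Theta)$ for a function whose partial derivatives of orders $0,1,2$ are $O(\Theta)$.

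**Lemma 5.1.** *Let $\Pi(X,\varepsilon)$ be a real polynomial, $J\ge1$ an integer and $\tau\in(0,1]$ rational. There is a real training set for which*

$$\mathcal E=E_\infty+\frac{(b-b_0)^2}8+\widetilde\Pi+O_2\big((|b-b_0|+\varepsilon)^J+\tau^2\|X\|^J\big). \tag{5.1}$$

*Here $\widetilde\Pi$ is obtained by multiplying each monomial $X^\nu\varepsilon^j$ of $\Pi$ by a polynomial $\chi_{|\nu|,j}(b)$, which depends only on its indices and equals $1$ at $b_0$. The implied constant depends only on $L,J,\lambda$ and on bounds for the degree and coefficients of $\Pi$.*

*If $\Pi$ is even in a block of coordinates of $X$, so is $\mathcal E$. If $\Pi$ is rational, the training set is rational and computable.*

*Proof.* Put $g=\tanh$, $s=\lambda\varepsilon$ and

$$T(t,s)=s^{-1/2}\tanh(s^{1/2}t)=t(1-st^2/3+\cdots).$$

By Taylor's formula, for any smooth $\psi$ the coefficient of $s^j$ in $\partial_t^n\psi(T(t,s))$ is

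$$\sum_{l\le j+n}A_{n,j,l}\,t^{2j+l-n}\psi^{(l)}(t). \tag{5.2}$$

The $A_{n,j,l}$ are rational and independent of $\psi$, only nonnegative powers of $t$ occur, and $A_{n,j,j+n}=(-1/3)^j/j!\ne0$.

For a finite sequence $e=(e_i)_{i\ge1}$ define the moments

$$M_{h,l}(e,\psi)=\sum_ie_i\,i^h\psi^{(l)}(ib_0).$$

By (5.2), the Taylor coefficients at $(b_0,0)$ of $\sum_ie_i\,\partial_t^n(\psi\circ T)(ib,s)$ are fixed linear combinations of these moments. The coefficient of $s^j$ involves only moments with $h-l=2j-n$. If $M_{3j,j+n}=1$ and the other moments vanish, the resulting series is

$$s^j\sum_{l}A_{n,j,l}\,b^{2j+l-n}\frac{(b-b_0)^{j+n-l}}{(j+n-l)!}=A_{n,j,j+n}(\lambda b_0^3)^j\,\chi_{n,j}(b)\,\varepsilon^j. \tag{5.3}$$

This defines $\chi_{n,j}$. For $n=0$, the single moment $M_{2,2}=1/4$ gives $(b-b_0)^2/8$.

Now $g(ib_0)=(4^i-1)/(4^i+1)$ is rational, and $g^{(l)}$ is an integer polynomial of degree $l+1$ in $g$. No nonzero polynomial relation holds between $i$ and $4^{-i}$ for all $i$. Hence the rational sequences $i\mapsto i^hg^{(l)}(ib_0)$ are linearly independent. Let $D=\max(\deg\Pi,J+2)$. For a computable $i_0$, the moments $M_{h,l}(e,g)$ with $h,l\le3D$ can therefore be prescribed arbitrarily with $e\in\mathbb R^{i_0}$, using a fixed rational right inverse.

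Take the inputs $(i,\tau^2o)$, where $1\le i\le i_0$ and $o\in\{-D,\dots,D\}^{L-1}$. Products of one-dimensional difference formulas give rational weights $\ell_\nu(o)$, with the same parities as $o^\nu$, such that

$$\sum_o\ell_\nu(o)o^{\nu'}=\nu!\,\delta_{\nu\nu'}\qquad(|\nu|,|\nu'|\le D).$$

Take the targets

$$d_{i,o}=-\sum_{|\nu|\le D}\tau^{-2|\nu|}\ell_\nu(o)\,e_{\nu,i},$$

and put $E_\infty=\frac12\sum d_{i,o}^2$ and $\rho_\nu=\tau^{2|\nu|}\sum_oo^\nu/\nu!$. Expansion in $X$ gives

$$\mathcal E=E_\infty+\sum_{|\nu|\le D}X^\nu\sum_i\partial_t^{|\nu|}\Big[\big(e_{\nu,i}\,g+\rho_\nu\,g^2/2\big)\circ T\Big](ib,s)+O_2(\tau^2\|X\|^J).$$

For each $\nu$, choose $e_\nu$ so that the sums

$$M_{h,l}(e_\nu,g)+\rho_\nu M_{h,l}(\mathbf 1,g^2/2),\qquad h,l\le3D,$$

take the values which, by (5.3), produce the required coefficient of $X^\nu$. These moments determine all Taylor coefficients of total order at most $D$, so (5.1) follows. The $e_\nu$ are bounded independently of $\tau$, and they are rational if $\Pi$ is.

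Finally, suppose that $\Pi$ is even in a block. Then $e_\nu=0$ whenever $\nu$ has odd degree in that block, so the training set is invariant under reflection of the block. ∎

We now construct the training problem. Translating $y$, assume that $y^0=0$. Write

$$X=(x,p,c,a)\in\mathbb R^{k+1}\times\mathbb R^k\times\mathbb R^2\times\mathbb R,\qquad x=(x_0,\dots,x_k),\quad r=\|x\|^2,\quad \zeta=(p,c).$$

Put $\alpha_j=x_0x_j/\varepsilon^4$ for $1\le j\le k$, $\beta=p/\varepsilon^3$ and $\gamma=c/\varepsilon^3$. Define

$$\begin{aligned}
R&=-\tfrac14(\beta-\alpha)\cdot P(\beta+\alpha)+\tfrac\Lambda8\big[(\gamma_1-\gamma_2-1)^2+2(\gamma_1+\gamma_2-1)^2\big],\\
T&=(1-\gamma_1)^2+(2\gamma_2/\varepsilon-1)^2,\qquad Z=(1+\|\alpha\|^2+\|\beta\|^2)^{\max(1,\deg F)},\\
S&=F(\beta+\alpha)-TZ/\varepsilon.
\end{aligned}$$

Choose an integer $N\ge10$ such that $\varepsilon^NR$ and $\varepsilon^NS$ are polynomials in $(X,\varepsilon)$, and let $J=180N^2$. Set

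$$\begin{aligned}
U&=r^{6N}\Big(\|\zeta\|^2+a^2-\sum_{j\ge1}x_j^2\Big)+\sum_j\zeta_j^{4N}-\sum_{j\ge1}x_j^{4N},\\
V&=\frac{a^4}{32}-\frac{a^3}{24},\qquad K=\varepsilon^{10N+6}R-\varepsilon^{15N}aS.
\end{aligned}$$

Apply Lemma 5.1 to the polynomial

$$\Pi=\frac{\varepsilon^2}4+\frac r2-\frac{r^2}4+U+V+K-\tau\varepsilon a^{J+2}, \tag{5.4}$$

which is even in $x$. With $\mathcal B=(b-b_0)^2/8+\chi_{0,2}(b)\varepsilon^2/4$, we obtain

$$\mathcal E=E_\infty+\mathcal B+\frac r2-\frac{r^2}4+U+V+\Omega,\qquad \Omega=O_2(\Theta), \tag{5.5}$$

where

$$\Theta=\varepsilon^{9N}+|b-b_0|^J+\tau\|X\|^J.$$

Moreover, $\Omega-\widetilde K=O_2((\varepsilon+|b-b_0|+\|X\|)^J)$. Evenness gives $\|\nabla_x\Omega\|=O(\Theta\|x\|)$.

Let $b_*(\varepsilon)=b_0+O(\varepsilon^2)$ be the analytic solution of $\partial_b\mathcal B=0$, and put $B=b-b_*(\varepsilon)$. Choose a large rational $v^0$, and let $\varepsilon_0$ be the corresponding value of $\varepsilon$. Choose a rational $w^0$ such that $x_0\ne0$, $x_1=\dots=x_k=0$, and

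$$|B|\le\varepsilon^3,\qquad |\zeta_j|\le\varepsilon^{7/(8N)},\qquad -\varepsilon^2\le a\le-\varepsilon^5,\qquad \|x\|\le\varepsilon^6. \tag{5.6}$$

The numbers $\lambda,\tau,\varepsilon_0,\eta$ are chosen in this order, each sufficiently small in terms of the earlier ones. The last three are also small in terms of the data in (H1). The constant $C$ and all implied constants are independent of $\tau,\varepsilon_0,\eta$ and the step number.

A superscript $+$ denotes the next iterate. Put

$$\kappa=\eta v^2=\frac\eta{\lambda\varepsilon},\qquad m=u\cdot\nabla_u\mathcal E-2\varepsilon\,\partial_\varepsilon\mathcal E,\qquad \theta=\lambda^2\kappa\varepsilon^2m=\frac{\eta^2m}\kappa.$$

Since $\nabla_wE=v\nabla_u\mathcal E$ and $\partial_vE=m/v$, the iteration (2.2) is exactly

$$v^+=(1-\theta)v,\qquad u^+=(1-\theta)(u-\kappa\nabla_u\mathcal E). \tag{5.7}$$

Define

$$\mu(t)=2r^{6N}+4Nt^{4N-2},\qquad \Gamma=\kappa-1-\kappa r+12N\kappa r^{6N-1}\Big(\|\zeta\|^2+a^2-\sum_{j\ge1}x_j^2\Big).$$

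For $\kappa\le3$ and small $\varepsilon$, equations (5.5) and (5.7) give

$$\begin{aligned}
B^+&=\big(1-\kappa/4+O(\kappa\varepsilon^2)\big)B+O(|\theta|)+O(\kappa\Theta),\\
x_0^+&=-(1-\theta)\big[\Gamma x_0+\kappa\,\partial_{x_0}\Omega\big],\\
x_j^+&=-(1-\theta)\big[(\Gamma-\kappa\mu(x_j))x_j+\kappa\,\partial_{x_j}\Omega\big]\qquad(j\ge1),\\
\zeta_j^+&=(1-\theta)\big[(1-\kappa\mu(\zeta_j))\zeta_j-\kappa\,\partial_{\zeta_j}\Omega\big],\\
a^+&=(1-\theta)\big[(1-2\kappa r^{6N})a+\kappa a^2(1-a)/8-\kappa\,\partial_a\Omega\big],\\
m&=r-r^2-\varepsilon^2+O(|B|+\varepsilon^4)+X\cdot\nabla(U+V)+O(\Theta).
\end{aligned} \tag{5.8}$$

The constants in (5.8) are absolute, except those in front of $\Theta$. The explicit maps of $\zeta_j$ and $a$ are increasing for small arguments, so bounds on these variables need only be checked at endpoints.

Put $\omega_j=x_j/x_0$ for $j\ge1$, and let $Y$ be the largest of the numbers $|\omega_j|$, $|\zeta_j|$, $|a|$. If $Y\le1$, $\Gamma\ge1/3$ and $\Theta$ is small, then

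$$\omega_j^+=\big(1-\kappa\mu(x_j)/\Gamma\big)\omega_j+O(\Theta). \tag{5.9}$$

**Lemma 5.2.** *There is a negligible set $\mathcal N$ such that, for $\eta\notin\mathcal N$, the run reaches a state with*

$$2.49\le\kappa\le2.97,\qquad 0.01\le r\le0.04,\qquad |B|\le\tau^{1/2},\qquad Y\le\tau^{1/2}.$$

*Proof. Step 1: the output weight grows.* Suppose that (5.6) holds and $\kappa\le3$. Then $\Theta=O(\varepsilon^{12})$ and $m=-\varepsilon^2(1+O(\varepsilon))$. Hence

$$\begin{aligned}
\theta&=-\lambda^2\kappa\varepsilon^4(1+O(\varepsilon)),\\
(\kappa^+)^3-\kappa^3&=6\lambda^{-2}\eta^4(1+O(\varepsilon)),\\
x^+&=(1-\theta)\big[(1-\kappa)x+O(\kappa\varepsilon^{12}\|x\|)\big].
\end{aligned} \tag{5.10}$$

In one step, the bounds in (5.6) shrink by a relative amount $O(\kappa\varepsilon^4)$. We check the first three.

- We have $|B^+|\le(1-\kappa/5)\varepsilon^3+O(\kappa\varepsilon^4)$.
- At its bound, $|\zeta_j|$ decreases by a relative amount of at least $\kappa\varepsilon^{7/2}$.
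- At $a=-\varepsilon^2$, the variable $a$ increases by at least $\kappa\varepsilon^4/9$, while its lower bound increases by $O(\kappa\varepsilon^6)$. At $a=-\varepsilon^5$, it increases by at most $O(\kappa\varepsilon^{10})$, while its upper bound increases by at least $\lambda^2\kappa\varepsilon^9$.

So the first three conditions in (5.6) are preserved. The fourth is preserved when $\kappa\le3/2$, because then $\|x^+\|\le(1-\kappa/4)\|x\|$.

*Step 2: the exceptional set.* We must exclude runs in which $1-\kappa$ nearly vanishes. Let a dot denote $\eta\,\partial/\partial\eta$ at a fixed step number. Put $\ell=-\dot\varepsilon/\varepsilon$, so that $\dot\kappa=(1+\ell)\kappa$. We claim that every step with $\kappa\le3/2$ preserves

$$0\le\ell\le1/2,\qquad |\dot B|\le\varepsilon^{5/2},\qquad \|\dot X\|\le1/\varepsilon. \tag{5.11}$$

All three quantities vanish initially.

Under (5.6), both $\nabla_X\mathcal E$ and $\nabla_Xm$ are $O(\varepsilon^{3.4})$. Therefore

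$$\dot m=2\ell\varepsilon^2+O(\varepsilon^{2.4}),\qquad \dot\theta=-\lambda^2\kappa\varepsilon^4\big(1-3\ell+O(\varepsilon^{0.4})\big).$$

Since $a<0$, the matrix $\nabla_X^2\mathcal E$ is within $O(\varepsilon^{12})$ of a diagonal matrix with entries in $[0,1]$. Differentiating (5.7) now gives

$$\begin{aligned}
\ell^+&=\ell+2\lambda^2\kappa\varepsilon^4\big(1-3\ell+O(\varepsilon^{0.4})\big),\\
|\dot B^+|&\le(1-\kappa/5)\varepsilon^{5/2}+O(\kappa\varepsilon^3),\\
\|\dot X^+\|&\le(1-\theta)/\varepsilon+O(\kappa\varepsilon^{3.4})\le(1-\theta)^2/\varepsilon=1/\varepsilon^+.
\end{aligned}$$

This proves the claim.

By induction on $n$, the small $\eta$ for which $\kappa_0,\dots,\kappa_n\le3/2$ form an interval, and $\dot\kappa_n\ge\kappa_n$ on it. So the $\eta\in[h,2h]$ in this interval with $|\kappa_n-1|<\eta^6$ have measure $O(h^7)$. By (5.10), only $O(h^{-4})$ indices $n$ occur. The union of these sets over $n$ is therefore negligible. Let $\mathcal N$ be this union together with all $\eta$ that are not sufficiently small.

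*Step 3: the delayed instability.* Let $\eta\notin\mathcal N$, and consider the steps during which (5.6) holds and $\kappa\le3$. By (5.10), the line through $x$ turns by an angle $O(\kappa\varepsilon^{12}/|1-\kappa|)$ per step.

For $\kappa\le1/2$ these angles sum to $O(\varepsilon_0^8)$, since $\varepsilon^8$ decreases by at least $\lambda^2\kappa\varepsilon^{12}$ per step. For $\kappa>1/2$ they sum to $O(\eta^{-4}\eta^{12}\eta^{-6})=O(\eta^2)$. Thus $|\omega_j|\le\varepsilon_0$.

The same sums, together with $\sum|\theta|=O(\log(1/\eta))$, give

$$\log\|x\|=\frac{\lambda^2}{2\eta^4}\big(G(\kappa)+o(1)\big)\qquad(\eta\to0),$$

where

$$G(\kappa)=\int_0^\kappa t^2\log|1-t|\,dt=\frac{\kappa^3-1}3\log|\kappa-1|-\frac{\kappa^3}9-\frac{\kappa^2}6-\frac\kappa3.$$

Indeed, the steps with $\kappa<\sqrt\eta$ contribute $o(\eta^{-4})$, and the steps adjacent to $\kappa=1$ contribute $O(\log(1/\eta))$. The other steps are compared with the integral by monotonicity on each side of $1$, using (5.10).

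The function $G$ is negative on $[1.5,2.5]$, and $G(2.95)>0.2$. So the inequality $\|x\|\le\varepsilon^6$ first fails at a step with $2.5\le\kappa\le2.96$. At that step $\varepsilon^{12}<r\le5\varepsilon^{12}$.

*Step 4: the oscillation grows.* Put $\psi=\tau^{1/2}r^{1/(24N)}$. At the step just found, $|B|,|\zeta_j|,|a|\le\psi$. Suppose that these bounds hold, that $|\omega_j|\le1$, $r<0.01$ and $\kappa\in[2.49,2.97]$. Then

$$2r\le r^+\le4r,\qquad \theta=O(\eta^2),\qquad \Theta=O(\tau^{1/2}\psi).$$

By (5.8), the next values of $|B|,|\zeta_j|,|a|$ are at most $(1+O(\tau^{1/2}))\psi\le\psi^+$. Thus $r$ reaches $[0.01,0.04]$ in $O(\log(1/\eta))$ steps, during which $\kappa$ changes by $o(1)$. Since $\psi$ grows geometrically, (5.9) gives $|\omega_j|\le\varepsilon_0+O(\tau)\le\tau^{1/2}$ throughout. ∎

From now on $\eta\notin\mathcal N$. Put $\varepsilon_*=\eta/(2\lambda)$, so that $e^{-\Lambda t_\eta}=\varepsilon_*$.

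**Lemma 5.3.** *There is a step $n_*$ at which $Y\le\varepsilon_*^{8N}$ and which has the following property. If $n\ge n_*$ and*

$$|\omega_j|\le2\varepsilon_*,\qquad |\zeta_j|\le2\varepsilon_*^2,\qquad |a|\le2\varepsilon_*^{3/2} \tag{5.12}$$

*at the steps $n_*,\dots,n-1$, then at step $n$*

$$\kappa-2,\quad b-b_0,\quad \frac{\varepsilon}{\varepsilon_*}-1,\quad \frac r{\varepsilon_*^2}-1\qquad\text{are all }O(\varepsilon_*^2). \tag{5.13}$$

*Proof.* Put $\delta=\kappa-2$ and $s=\kappa r/\delta$. The state in Lemma 5.2 satisfies

$$\varepsilon^2\le\delta\le0.98,\qquad 0.01\le s\le1.5,\qquad |B|\le\tau^{1/3}\delta^2+\lambda\varepsilon^2\delta, \tag{5.14}$$

$$|\omega_j|,\ |\zeta_j|\le\tau^{1/3}\delta^{1/3},\qquad |a|\le\tau^{1/3}\delta^{2/3}. \tag{5.15}$$

These conditions imply

$$\delta/300\le r\le1/2,\qquad \Gamma\ge1/2,\qquad \Theta=O(\varepsilon^{9N}+\tau\delta^{60N^2})=O(\tau\delta^2).$$

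*Step 1: the variables $\kappa,r,B$, assuming that (5.15) persists.* In this step all constants are absolute unless stated otherwise, since the others come with a positive power of $\tau$. From (5.8),

$$\begin{gathered}
m=r-r^2-\varepsilon^2+O(\lambda\delta^2+\varepsilon^4)=O(\delta),\qquad \theta=O(\lambda^2\varepsilon^2\delta),\\
\delta^+=\delta-\eta^2m(2-\theta),\qquad r^+=r\big(1+\delta-\kappa r+O(\lambda\delta^2)\big)^2.
\end{gathered} \tag{5.16}$$

In particular, $\delta^+/\delta=1+O(\eta^2)$ and $\eta^2=O(\lambda^2\delta)$. Hence

$$s^+=f(s)+O(\lambda\delta),\qquad f(s)=s\big(1+\delta(1-s)\big)^2.$$

For $s\le1$ we have $s(1+2\delta(1-s))\le f(s)\le32/27$. For $1\le s\le1.5$ we have $1/4\le f(s)\le s(1-\delta(s-1))$. So $f$ maps $[0.01,1.5]$ into itself with a margin proportional to $\delta$, and the bound on $s$ persists if $\lambda$ is small. The bound on $B$ persists because

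$$|B^+|\le0.6|B|+O(\lambda^2\varepsilon^2\delta)+\tau^{1/2}\delta^2.$$

Also $m\ge\delta/1000$ when $\delta\ge2000\varepsilon^2$, so $\delta$ then decreases.

For $\delta\le1/4$, the identity $f(s)-1=(s-1)\big(1-2\delta s+\delta^2s(s-1)\big)$ gives

$$|s^+-1|\le(1-\delta/60)|s-1|+O(\lambda\delta).$$

The fall of $\delta$ from $1/4$ to $1/8$ takes a number of steps of order $\eta^{-2}$. Hence $|s-1|\le0.1$ from then on.

For $\delta\le2000\varepsilon^2$ we have $m=s\delta/2-\varepsilon^2+O(\varepsilon^4)$. This is negative if $\delta\le1.5\varepsilon^2$, and at least $\delta/10$ if $\delta\ge3\varepsilon^2$. Thus (5.14) persists, and $\delta\le4\varepsilon^2$ holds permanently after $O(\eta^{-2}\log(1/\eta))$ steps.

Now $\varepsilon=\varepsilon_*(1+O(\varepsilon^2))$. Put $A_1=\delta-2\varepsilon_*^2$ and $A_2=\delta-\kappa r$. Then (5.16) becomes

$$\begin{aligned}
A_1^+&=A_1-\eta^2(A_1-A_2)+O(\varepsilon^6),\\
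A_2^+&=(1-2\kappa r)A_2-\eta^2(A_1-A_2)+O(\varepsilon^6).
\end{aligned}$$

If $\lambda$ is small, then $2\kappa r\ge1.8\varepsilon^2\ge4\eta^2$. This is the last condition on $\lambda$. It gives

$$|A_1^+|+\tfrac12|A_2^+|\le(1-\eta^2/2)\big(|A_1|+\tfrac12|A_2|\big)+O(\varepsilon^6).$$

After another $O(\eta^{-2}\log(1/\eta))$ steps, $A_1$ and $A_2$ are $O(\lambda^{-2}\varepsilon^4)$ and remain so. This yields (5.13). Let $n_*$ be the end of these steps.

*Step 2: the variables in $Y$.* Let $J_1=6N(8N+1)$. Initially $Y\le\tau^{1/3}\delta^{J_1}$. By (5.8) and (5.9),

$$Y^+\le\big(1-C^{-1}\delta^{6N}+|\theta|\big)Y+Y^2+O(\Theta). \tag{5.17}$$

While $\delta^{6N}\ge\eta$, we have $\eta^2=o(\delta^{6N})$ and $\delta^{J_1+6N}\ge\eta^{8N+2}$, so $\Theta=O(\tau\delta^{J_1+6N})$. Thus (5.17) preserves $Y\le\tau^{1/3}\delta^{J_1}$.

At the first step with $\delta^{6N}<\eta$, we get $Y\le\eta^{8N+1}$. From there to $n_*$ we have $\Theta=O(\eta^{9N})$ and $\sum|\theta|=O(\eta^{1/(6N)}\log(1/\eta))$. So (5.17) gives $Y=O(\eta^{8N+1})$, and hence $Y\le\varepsilon_*^{8N}$.

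These bounds imply (5.15) up to $n_*$. Afterwards (5.15) follows from (5.12). ∎

For $n\ge n_*$ put $\sigma=v^{n_*}/v^n$. Multiplying $\zeta$ and $a$ by $\sigma$ removes the factor $1-\theta$ from their recursions, and $\sigma=1+O(\varepsilon^2)$ under (5.13). We say that the run *fires* if $\sigma a>\varepsilon_*^{3/2}$ at some step $n\ge n_*$.

**Lemma 5.4.** *Conditions (5.12) and (5.13) hold from $n_*$ up to and including the first firing step, and forever if there is none. The run fires if $\varphi(t_\eta)\ge\eta^{1/3}$. It does not fire if $\varphi(t_\eta)\le-\eta^{1/3}$.*

*Proof. Step 1: confinement.* Under (5.12) and (5.13), $\Theta=O(\varepsilon^{9N})$. The bounds

$$|\omega_j|\le\varepsilon_*,\qquad |\sigma\zeta_j|\le\varepsilon_*^2,\qquad \sigma a\ge-\varepsilon_*^{3/2}$$

are preserved. Indeed, within a factor $2$ of these bounds, the restoring terms in (5.8) and (5.9) have orders at least $\varepsilon^{8N-3}$, $\varepsilon^{8N-2}$ and $\varepsilon^3$, which dominate $\Theta$. Also $\sigma a$ changes by $O(\varepsilon^3)$ per step. Together with Lemma 5.3, this proves the first assertion. In the rest of the proof we consider only steps before firing.

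*Step 2: the differential equation.* Put $h=\varepsilon_*^{10N}$, $t=(n-n_*)h$, and

$$\hat\alpha=\omega/\varepsilon_*^2,\qquad \hat\beta=\sigma p/\varepsilon_*^3,\qquad \hat\gamma=\sigma c/\varepsilon_*^3.$$

These variables are $O(\varepsilon^2)$ at $t=0$. Since $x_0^2=r/(1+\|\omega\|^2)$, their components equal those of $\alpha,\beta,\gamma$ up to factors $1+O(\varepsilon^2)$. The factors $\chi(b)$ and $\Gamma$ are also $1+O(\varepsilon^2)$. The term $\varepsilon^{15N}aS$ and the remainder $\Omega-\widetilde K$ contribute only $O(\varepsilon^{14N})$ to $\nabla_X\mathcal E$. For a coordinate whose scaled value is bounded, $\mu=O(\varepsilon^{12N-6})=O(h\varepsilon^2)$.

Consequently, while $\hat\gamma$ is bounded,

$$\hat\gamma^+=\hat\gamma+h\big(-2\nabla_\gamma R(\hat\gamma)+O(\varepsilon^2)\big),$$

whatever the size of $\hat\alpha$ and $\hat\beta$. This is a perturbed Euler scheme for a linear system with eigenvalues $-\Lambda$ and $-2\Lambda$. So, uniformly in $t$,

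$$2(1-\gamma_1)=e^{-\Lambda t}+e^{-2\Lambda t}+O(\varepsilon^2),\qquad 2\gamma_2=e^{-\Lambda t}-e^{-2\Lambda t}+O(\varepsilon^2). \tag{5.18}$$

While $\hat\alpha$ and $\hat\beta$ are bounded, we have

$$\frac{\partial_{x_0}\Omega}{x_0}=O(h\varepsilon^4),\qquad \frac{\partial_{x_j}\Omega}{x_0}=h\varepsilon_*^2\big(\partial_{\alpha_j}R+O(\varepsilon^2)\big).$$

Dividing $x_j^+$ by $x_0^+$ in (5.8), and using the recursion for $p$, gives

$$\hat\alpha^+=\hat\alpha+h\big(2\nabla_\alpha R+O(\varepsilon^2)\big),\qquad \hat\beta^+=\hat\beta+h\big(-2\nabla_\beta R+O(\varepsilon^2)\big).$$

The signs are opposite because $x$ changes sign at each step. For $\hat y=\hat\beta+\hat\alpha$ and $\hat\xi=\hat\beta-\hat\alpha$, this reads

$$\hat y^+=\hat y+h\big(P(\hat y)+O(\varepsilon^2)\big),\qquad \hat\xi^+=\hat\xi+h\big(DP(\hat y)^T\hat\xi+O(\varepsilon^2)\big).$$

By (H1) and the discrete Gronwall inequality,

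$$\|\hat y-y(t)\|+\|\hat\xi\|\le C\varepsilon^2e^{\Lambda t}=O(\varepsilon)\qquad(t\le t_\eta+1). \tag{5.19}$$

*Step 3: the test.* The increment of $\sigma a$ in one step is

$$\sigma\kappa\Big[\tfrac18a^2(1-a)-2r^{6N}a+\varepsilon^{15N}\widetilde S+O(\varepsilon^J)\Big], \tag{5.20}$$

where $\widetilde S$ is $S$ with each monomial multiplied by a factor $1+O(\varepsilon^2)$. The absolute values of the monomials of $S$ sum to $O(Z(1+T)/\varepsilon)$. Hence

$$\widetilde S=F(\beta+\alpha)-TZ/\varepsilon+O\big(\varepsilon Z(1+T)\big).$$

Choose $C_1$ with $|F(\beta+\alpha)|\le C_1Z$. We obtain three facts.

- If $T\ge(2C_1+4)\varepsilon$, then $\widetilde S\le-1$.
- If $T<(2C_1+4)\varepsilon$, then (5.18) forces $t=t_\eta+O(\varepsilon^{1/2})$. By (5.19), $\widetilde S\le\varphi(t_\eta)+O(\varepsilon^{1/2})$.
- If $|t-t_\eta|\le\varepsilon_*$, then $T=O(\varepsilon^2)$ and $\widetilde S=\varphi(t_\eta)+O(\varepsilon)$.

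Suppose that $\varphi(t_\eta)\le-\eta^{1/3}$. Then $\widetilde S\le-\eta^{1/3}/2$ at every step. The increment (5.20) is negative when $|\sigma a|\le\varepsilon_*^{8N}$. When $\sigma a<-\varepsilon_*^{8N}$, the next value is still negative. So $\sigma a\le\varepsilon_*^{8N}$ forever, and the run does not fire.

Suppose that $\varphi(t_\eta)\ge\eta^{1/3}$, and put $\nu=\varepsilon_*^{(15N+1)/2}$. While $|t-t_\eta|\le\varepsilon_*$, the increment is at least $C^{-1}((\sigma a)^2+\nu^2)$. Summing over dyadic ranges of $|\sigma a|$ shows that $\sigma a$ crosses $[-\varepsilon_*^{3/2},\varepsilon_*^{3/2}]$ in $O(1/\nu)$ such steps. The time window contains at least $\varepsilon_*^{1-10N}$ steps, which is far more. So the run fires. ∎

**Lemma 5.5.** *If the run fires, it converges to a stationary point at which $E\le E_\infty-1/100$.*

*Proof. Step 1: an invariant box.* Let $\psi$ be small. Suppose that $0\le a\le2$, $\varepsilon\le\psi$, $\kappa\le2+\psi^2$ and $\Theta=O(\psi^2)$. We claim that one step preserves

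$$|b-b_0|\le\psi,\qquad \zeta_j^{4N}\le\psi,\qquad r\le\psi. \tag{5.21}$$

We have $\theta=O(\kappa\psi^2)$. At the bounds for $b$ and $\zeta_j$, the restoring terms are at least $\kappa\psi/4$ and the errors are $O(\kappa\psi^2)$. Moreover,

$$\|x^+\|\le\big(|1-\kappa+\kappa r|+O(\kappa\psi^2)\big)\|x\|.$$

The factor is at most $1$ if $r\ge\psi/4$, and at most $2$ otherwise. This proves the claim.

*Step 2: the variable $a$ moves to the well at $1$.* Put $e_0=1/(2J+4)$ and take $\psi=\tau^{1/2}a^{1/8}$. At the firing step, $a\ge\varepsilon_*^{3/2}/2$ and (5.21) holds. As long as these facts persist and $\kappa=2+O(\varepsilon_*^{1/2})$, we have $\Theta=O(\tau a^2)$ and $\kappa\le2+\psi^2$. So Step 1 applies, and

$$a^+=a+\kappa a^2\big((1-a)/8+O(\tau)\big).$$

Thus $a$ and $\psi$ increase until $|a-1|\le e_0$. This takes $O(\varepsilon_*^{-3/2})$ steps. Each step changes $\kappa$ by $O(\eta^2)$, so indeed $\kappa=2+O(\varepsilon_*^{1/2})$ throughout.

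*Step 3: the output weight decreases.* Now fix $\psi=2\tau^{1/2}$. While $\varepsilon\le10\tau$ and $\kappa\le2+\psi^2$, we have $\Theta=O(\tau)$, so (5.21) persists. So does $|a-1|\le e_0$, because

$$a^+-1=(1-\kappa a^2/8)(a-1)+O(\kappa\tau).$$

In this region $1/2\le a^{J+2}\le2$. By (5.1) and (5.4),

$$\partial_\varepsilon\mathcal E=\varepsilon/2-\tau a^{J+2}+O(\tau^{3/2}).$$

This is at most $-\tau/5$ for $\varepsilon\le\tau/2$, and at least $\tau/5$ for $5\tau\le\varepsilon\le10\tau$.

Let $I=v^2-\|w\|^2$. Then $\lambda\varepsilon I=1+O(\varepsilon^2)$, and (2.2) gives the identity

$$I^+-I=4\eta\varepsilon\,\partial_\varepsilon\mathcal E+\eta^2\big(m^2/v^2-v^2\|\nabla_u\mathcal E\|^2\big).$$

We have $m^2\le2\|u\|^2\|\nabla_u\mathcal E\|^2+8\varepsilon^2(\partial_\varepsilon\mathcal E)^2$ and $v^4\ge2\|u\|^2$. Hence $I^+-I\le-\eta\varepsilon\tau/2$ when $\varepsilon\le\tau/2$. When $5\tau\le\varepsilon\le10\tau$, the first term dominates for small $\eta$, and $I^+>I$.

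Thus $I$ decreases until $\varepsilon>\tau/2$. This happens after finitely many steps, since $\varepsilon\ge\eta/(3\lambda)$. Meanwhile $\kappa=\eta I(1+O(\tau^2))$ stays below $2+\psi^2$. From then on each step changes $I$ by $o(1)$ as $\eta\to0$, and the two sign conditions keep $\varepsilon$ in $[\tau/3,7\tau]$.

*Step 4: convergence.* The iterates now lie in a ball that does not depend on $\eta$. For small $\eta$, the descent lemma gives

$$E(W^n)-E(W^{n+1})\ge\tfrac12\|\nabla E(W^n)\|\,\|W^{n+1}-W^n\|.$$

A bounded gradient descent sequence of a real analytic function that satisfies this inequality converges [3]. By (2.2), its limit is stationary. By (5.5) and (5.21), the error at the limit is $E_\infty+V(a)+O(\tau^{1/2})$. Since $V(a)\le-1/96+e_0^2$, this is at most $E_\infty-1/100$. ∎

*Proof of Theorem 3.1.* A run that fires converges by Lemma 5.5. A run that does not fire satisfies (5.12) and (5.13) forever. It is therefore bounded, and for $n\ge n_*$ it has

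$$E-E_\infty=O(\eta^2),\qquad \|\nabla E\|\ge v\,|\partial_{x_0}\mathcal E|\ge C^{-1}\eta^{1/2}.$$

Together with Lemma 5.4, this proves (i)–(iii).

Under (H2), the polynomial (5.4) is rational. Every implied constant above is bounded explicitly in terms of the given data and finitely many derivatives of explicit analytic functions on compact sets. The numbers $\tau$ and $\varepsilon_0$ are subject to finitely many smallness conditions involving these constants. So they can be computed, and so can the training set and the initial weights. ∎

*Proof of Theorem 3.2.* We use a standard consequence of Melnikov's method and the Smale–Birkhoff theorem [19, Sections 4.5 and 5.3]. For a small $\mu_0>0$, some iterate, say the $n$th, of the period map of

$$y_1''=y_1-y_1^3+\mu_0\cos t$$

has a compact invariant set on which it is conjugate to the full shift on two symbols. Thus there are disjoint compact sets $K_0,K_1\subset\mathbb R^2$ such that every binary sequence is the itinerary of some orbit through $K_0$ and $K_1$.

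Let $T_0=2\pi n$, and adjoin the variables $(y_3,y_4)=(\cos(t/n),\sin(t/n))$. Since $\cos t$ is a polynomial in $y_3$, we obtain a polynomial system in $\mathbb R^4$. The solutions starting in the invariant set with $(y_3,y_4)=(1,0)$ share a bound $C_0$.

Let $K_i^*$ be the set swept by $K_i\times\{(1,0)\}$ during the times $[\iota T_0/2,(1-\iota/2)T_0]$. These two compact sets are disjoint, because $(y_3,y_4)$ determines the time and the flow is injective. By the Weierstrass theorem, some polynomial $F$ satisfies $F\ge1$ on $K_1^*$ and $F\le-1$ on $K_0^*$.

Choose $\Lambda$ as in (H1), so large that $|\log2\lambda|\le\iota\Lambda T_0/2$, and put $\rho=e^{-\Lambda T_0}$. Given $A$, choose the solution that lies in $K_1$ at time $jT_0$ exactly when $j\in A$. For $\eta\in[\rho^{\,j+1-\iota},\rho^{\,j+\iota}]$ we have

$$t_\eta/T_0\in[\,j+\iota/2,\ j+1-\iota/2\,].$$

So $\varphi(t_\eta)\ge1$ if $j\in A$, and $\varphi(t_\eta)\le-1$ otherwise. Apply Theorem 3.1 with $k=4$. ∎

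*Proof of Theorem 3.3.* By Matiyasevich's singlefold theorem [20, Section 7.2], every recursively enumerable relation is defined by an equation, polynomial in its variables and their powers of $2$, which has exactly one solution in natural numbers when the relation holds and none otherwise. Apply this to the relation "machine $e$ halts on input $n_1$", and fix $e$. We obtain a computable integer polynomial $D$ such that

$$H(\mathbf n):=D(n_1,\dots,n_l,2^{n_1},\dots,2^{n_l})$$

has finitely many zeros in $\mathbb N^l$ exactly when the machine halts on finitely many inputs. The latter property is $\Sigma_2^0$-complete [21].

*Step 1: a function that detects each zero during a bounded time.* Let $K=\deg D+1$. Then $H$ and $\nabla H$ are $o(e^{Kt})$ on $[0,t+1]^l$. Put $\xi_j(t)=t\sin^2(e^{4Kjt}-1)$ and

$$\Psi(t)=1-e^{2Kt}\Big(H(\xi)^2+\sum_j\sin^2\pi\xi_j\Big)-\frac14\Big(t-\sum_j\xi_j\Big)^2.$$

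Suppose that $t$ is large and $\Psi(t)\ge-2$. Then $\xi(t)$ is within $O(e^{-Kt})$ of some $\mathbf n\in\mathbb N^l$. The integer $H(\mathbf n)$ is $o(1)$, hence zero, and $|t-\sum n_j|\le4$. So if $H$ has finitely many zeros, then $\Psi<-2$ for all large $t$.

Conversely, let $\mathbf n$ be a zero with $T_1=\sum n_j$ large. On $[T_1,T_1+1]$, the function $\xi_j$ has Lipschitz constant $O(T_1e^{4KjT_1})$, and it takes the value $n_j$ in every subinterval of length $Ce^{-4KjT_1}$. Start at the midpoint and adjust $t$ successively for $j=1,\dots,l$. This gives a time with $\|\xi(t)-\mathbf n\|=O(T_1e^{-4KT_1})$, at which $\Psi(t)\ge3/4-o(1)$. So if $H$ has infinitely many zeros, then $\limsup\Psi\ge3/4$.

*Step 2: a rational polynomial system.* Let $\vartheta'=\cos\vartheta$ and $\ell'=2-e^\ell$, with $\vartheta(0)=\ell(0)=0$. Then

$$2\vartheta(t)=\pi+O(e^{-t}),\qquad \ell(t)=\log2+O(e^{-t}).$$

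In $\Psi$, replace $\pi$ by $2\vartheta(5Kt)$ and $2^{\xi_j}$ by $\exp(\ell(5Kt)\xi_j)$. This changes $\Psi$ by $o(1)$. The new function is built from $t$, $\vartheta(5Kt)$, $\ell(5Kt)$ and rational numbers by ring operations, and by applying $\sin$ and $\exp$ to functions that vanish at $0$. Adjoin all the sines, cosines and exponentials as unknowns. The function then becomes the first coordinate $Y_1$ of a global solution of a polynomial system $Y'=G(Y)$ with rational coefficients and rational initial value.

*Step 3: a bounded system.* Let $d=\deg G$ and $y=(y_0,\bar y)$. Define

$$\widehat G(y)=\big(0,\ y_0^{d+1}G(\bar y/y_0)\big),\qquad P(y)=\|y\|^2\widehat G(y)-(y\cdot\widehat G(y))\,y,\qquad y^0=(1,Y(0)).$$

The norm $\|y(t)\|$ is constant, so (H1) and (H2) hold with computable $C_0$ and $\Lambda$. Since $y_0$ divides $\widehat G$, we have $|y_0'|\le Cy_0^2$, and hence $y_0(t)\ge1/(1+Ct)$. Moreover,

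$$(\bar y/y_0)'=\|y\|^2y_0^d\,G(\bar y/y_0),$$

and the right side is bounded. So $\bar y/y_0$ is a Lipschitz function of $t$, equal to $Y$ after an increasing change of time. The new time tends to infinity. Otherwise $\bar y/y_0$ would stay bounded, so $y_0$ and the speed of the new time would stay away from $0$.

Take $F(y)=-y_1$. If $H$ has finitely many zeros, then $\varphi(t)\ge1/(1+Ct)$ for all large $t$. Otherwise $\varphi(t)\le-1/(2+2Ct)$ on arbitrarily late intervals of a fixed length. At $t=t_\eta$ both margins exceed $\eta^{1/3}$ for small $\eta$. Intervals of fixed length in $t_\eta$ correspond to intervals of fixed ratio in $\eta$. Theorem 3.1 now gives (i) and (ii), and the hardness follows. ∎

## 6. Conclusion

For a fixed training problem, the outcome of BSCBP need not settle as the learning rate tends to zero. Outside a negligible set of rates, convergence can follow any prescribed pattern along a geometric sequence of intervals, although each of these runs has bounded weights. Whether convergence holds on a density-one set of small rates cannot be decided, even with an oracle for the halting problem. Thus a hypothesis on the run, such as the one in [2], cannot be replaced by a computable exact criterion on the data and initial weights.

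The construction uses exact cancellations, large targets and real initial weights, and it makes no claim about typical data or floating-point arithmetic. It remains open which convergence sets persist under small perturbations of the training set and of the complex initial weights.
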